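# On the Role of Depth in Fitted Q-Iteration: Every Fixed Depth Can Fail, a Random Depth Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-regularized ReLU networks of unrestricted width are trained by convex programs. We determine when solving these programs exactly makes Fitted Q-Iteration (FQI) find a good policy, assuming only that the networks can represent $Q^*$. Let $\gamma$ be the discount factor and $\phi$ the one-step concentrability coefficient. At every fixed depth, two layers included, FQI with a path-norm penalty has polynomial sample complexity if $\gamma<2/(1+\sqrt{\phi/2})$. Above this threshold, for every sufficiently small penalty, it fails on some MDP with an affine $Q^*$, however much data it receives. If the depth is instead drawn at random in each iteration from $O(\phi/(1-\gamma)^2)$ values, FQI has polynomial sample complexity for every $\gamma<1$, without Bellman completeness. The lower bound rests on a separation in path norm between every two consecutive depths.

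## 1 Introduction

Fitted Q-Iteration, the batch form of deep Q-learning, repeatedly regresses a network on Bellman targets computed from the previous network. Two obstacles stand between this procedure and a global convergence theorem: the regressions are non-convex, and their errors may grow from one iteration to the next.

Gaur, Agarwal and Aggarwal (2022) address the first obstacle with the convex reformulation of regularized two-layer ReLU networks. They seek a guarantee that needs no linear or low-rank structure in the MDP, and they ask whether the approach extends to more layers. For the second obstacle they assume that the networks approximate every bounded function. A finite sample only supports networks of limited norm, so this is a strong form of Bellman completeness.

We ask what global optimization achieves without that assumption. Suppose $Q^*$ is a network of small norm, the data cover the dynamics, the width is unlimited, and every regression is solved exactly. Does FQI converge, and how many layers does it need? Put

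$$\Gamma=\gamma\cdot\frac{1+\sqrt{\phi/2}}{2}.\tag{1}$$

1. **Every fixed depth has the same sharp threshold** (Theorem 1). FQI converges at a polynomial rate if $\Gamma<1$. If $\Gamma>1$, no schedule of vanishing penalties gives a guarantee that is uniform over MDPs, even for affine $Q^*$.
2. **A random depth removes the threshold** (Theorem 2). The range of depths depends only on $\gamma$ and $\phi$. The sample complexity is independent of the width and logarithmic in the dimension.
3. **For two layers, the failure does not depend on the regularizer** (Theorem 3). In particular, it occurs for the weight-decay objective of Gaur et al.

The failure comes from a four-point example. Give the points $-3,-1,1,3$ the weights $\frac18,\frac38,\frac38,\frac18$. The least-squares line through the sign function equals $\frac32$ at the last point, so linear FQI can multiply an error by $\frac32\gamma$. A network would normally avoid this overshoot by bending the line. We replace the coordinate on the line by a feature that uses up all $L$ hidden layers, and prove that bending it at depth $L$ costs arbitrarily more than computing it.

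Two further layers would bend it cheaply. However, the training objective can drop substantially between depths $L$ and $L+2$ for only a few values of $L$. This is why a random depth succeeds.

## 2 Related Works

### 2.1 Fitted Q-Iteration

Baird (1995) and Tsitsiklis and Van Roy (1996) showed that linear value-based methods can diverge although the true value function is representable. The four-point example is a relative of theirs. Convergence is known for averagers (Gordon, 1995) and under approximate Bellman completeness (Munos and Szepesvári, 2008). Van der Laan and Kallus (2025) avoid completeness in policy evaluation by weighting each regression with an estimated occupancy ratio.

Xie and Jiang (2021) proved that realizability of $Q^*$ suffices under essentially our coverage assumption. Their algorithm is a tournament between candidate functions, with rate $\epsilon^{-4}$. Under the weaker, usual form of concentrability, no algorithm succeeds in general (Foster et al., 2022).

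### 2.2 Deep Neural Networks in Reinforcement Learning

The analyses of neural FQI by Fan et al. (2020), Nguyen-Tang et al. (2021) and Long, Han and E (2021) assume that Bellman images lie in a class that the networks approximate. Dong, Luo and Ma (2019) give MDPs whose $Q^*$ is hard to represent, whereas ours is affine. Experiments on network size are mixed. Fu et al. (2019) found divergence rare and large networks best, while van Hasselt et al. (2018) saw more instability in larger networks. We know of no earlier stability threshold for globally optimized networks of unrestricted width and arbitrary depth.

### 2.3 Neural Networks Parameter Estimation

Convex formulations of training appear in Neyshabur, Tomioka and Srebro (2015), Bach (2017) and Pilanci and Ergen (2020). The first of these treats the path norm at any depth. Parkinson et al. (2024) separate one hidden layer from two under norm constraints. Our Lemma 3 gives an unbounded gap between any two consecutive depths, and applies to a specific linear functional, which is what the dynamics require.

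We borrow several ideas. Linearizing gates by random restrictions comes from threshold circuits (Impagliazzo, Paturi and Saks, 1997). Hiding a small instance behind a gadget follows Sherstov (2011). Błasiok et al. (2023) observed that, for all but a few network sizes, a loss minimizer cannot be improved by a small post-processing network. We apply their pigeonhole argument to depth, and make its error proportional to the current error of FQI.

## 3 Problem Setup

Consider a discounted MDP with transition kernel $P$, rewards in $[0,1]$, and a finite set of actions $\mathcal A(s)$ at each state $s$. State-action pairs form a set $\mathcal X\subseteq[0,1]^d$. With $\bar r$ the mean reward, the Bellman operator is

$$Tq(x)=\bar r(x)+\gamma\int\max_{a}q(s',a)\,P(ds'\mid x).$$

Its fixed point is $Q^*$, and $Q^\pi$ is the action-value function of a policy $\pi$. Put $H=1/(1-\gamma)$ and $U=2H^2$. We write $[u]$ for the truncation of $u$ to $[-U,U]$, and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm.

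A *network* is a finite weighted acyclic graph whose sources are $x_1,\dots,x_d$ and the constant $1$. Each hidden unit applies $\sigma(u)=\max(u,0)$ to a weighted sum, and the output is a weighted sum. The class $\mathcal N_L$ contains the networks, of any width, with at most $L$ hidden units on each path. Thus $\mathcal N_1$ is the class of two-layer networks.

The *path norm* $p(g)$ is the sum, over all paths from a source to the output, of the product of the absolute weights. We write $p_\circ(g)$ for the same sum without the paths that start at the constant. We use three facts.

- **(P1)** Networks can be added and scaled within $\mathcal N_L$, and $p$ is subadditive and homogeneous. Also $p(\sigma(g))=p(g)$, and $|g|\le p(g)$ on $[0,1]^d$.
- **(P2)** Each $g\in\mathcal N_L$ equals $g_0+\sum_u a_u\sigma(h_u)$ with $g_0$ affine, $h_u\in\mathcal N_{L-1}$, and $p(g)=p(g_0)+\sum_u|a_u|p(h_u)$. The same identity holds for $p_\circ$.
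- **(P3)** Split the inputs into blocks, and let $p_i$ be the total weight of the paths starting in block $i$. Then $\sum_ip_i=p_\circ(g)$. Freezing the other blocks leaves a network in $\mathcal N_L$ with $p_\circ\le p_i$, whose oscillation on the unit cube is at most $p_i$.

## 4 Proposed Algorithm

**Algorithm 1** (FQI with a path-norm penalty).

*Input:* sampling distribution $\nu$, batch size $n$, penalty $\lambda>0$, number of iterations $K$.

Set $Q_0=0$. For $k=1,\dots,K$:

1. Draw $n$ transitions $(x_i,r_i,s_i')$ with $x_i\sim\nu$, and set $Y_i=r_i+\gamma\max_aQ_{k-1}(s_i',a)$.
2. Choose a depth $L_k$.
3. Let $g_k$ be any global minimizer over $\mathcal N_{L_k}$ of
$$\mathcal L_k(g)=\frac1n\sum_{i=1}^n(g(x_i)-Y_i)^2+\lambda\,p(g).\tag{2}$$
4. Set $Q_k=[g_k]$.

*Output:* the greedy policy $\pi_K$ of $Q_K$.

We compare two rules for step 2. The *fixed rule* takes $L_k=L$. The *random rule* draws $L_k$ uniformly from $\{\Lambda+1,\dots,2\Lambda\}$, independently of everything else.

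Problem (2) is convex in the fitted values and has a minimizer of finite width (Appendix B). We do not address the cost of solving it.

## 5 Error Characterization

Fix $\phi\ge1$, which Assumption 2 will tie to the dynamics. Adding a constant to $q$ does not change its greedy policy, so our measure of error ignores constants.

**Definition 1 (Decision error).** With $\rho,\rho'$ ranging over the probability measures bounded by $\phi\nu$,
$$\mathcal E(q)=\tfrac12\sup_{\rho,\rho'}\int(q-Q^*)\,d(\rho-\rho').$$

**Definition 2 (Overshoot).** For $c\in\mathbb R$ and $s\ge0$,
$$z_{c,s}(q)=\big\|(|q-Q^*-c|-s)_+\big\|_\nu .$$

**Definition 3 (Approximation error).** For a reference network $f$, put $\epsilon_{bias}=\|f-Q^*\|_\infty$ and $B=p(f)+U$.

The algorithm does not know $f$. The last definition measures how far a network bends along a feature.

**Definition 4 (Ladder and curvature).** An *$r$-ladder* consists of a function $\chi$ and finitely supported distributions $\mu_0,\dots,\mu_r$ on $[0,1]^d$, with $\chi=j$ on the support of $\mu_j$. Writing $\mu h=\int h\,d\mu$, the *curvature* of $h$ is
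$$\mathcal C(h)=\max_{0\le j\le r-2}|\mu_jh-2\mu_{j+1}h+\mu_{j+2}h|.$$

## 6 Assumptions

**Assumption 1.** All sampled transitions are independent. Each has $x_i\sim\nu$, with reward and next state drawn from the MDP at $x_i$.

**Assumption 2.** For every $x\in\mathcal X$ and policy $\pi$, the law of $(s',a')$, where $s'\sim P(\cdot\mid x)$ and $a'\sim\pi(\cdot\mid s')$, is at most $\phi\nu$.

Assumption 2 is the one-step case of the concentrability assumption of Gaur et al., with a single constant for all starting distributions. We make no assumption about approximating $Tq$ for $q\ne Q^*$.

## 7 Supporting Lemmas

Let $\zeta_L=C_0U\sqrt{(L+\log(2dn))/n}$, where $C_0\ge1$ is the absolute constant of Lemma 6. Full proofs of the next five lemmas are in Appendix E.

**Lemma 1.** Under Assumption 2, let $q$ be bounded, with greedy policy $\pi$. Then:

(a) $\sup(Tq-Q^*)-\inf(Tq-Q^*)\le2\gamma\,\mathcal E(q)$;

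(b) $\|Q^*-Q^\pi\|_\infty\le2H\,\mathcal E(q)$;

(c) $\mathcal E(q)\le s+\sqrt{\phi/2}\,z_{c,s}(q)$ for all $c$ and all $s\ge0$.

*Proof Sketch:* Every next-step distribution is admissible in Definition 1. Part (c) is the Cauchy–Schwarz inequality.

**Lemma 2.** Suppose Assumptions 1 and 2 hold and $\epsilon_{bias}\le U$. Let $\mathbb E_k$ denote expectation given the first $k-1$ iterations.

(a) Under the fixed rule, if $f\in\mathcal N_L$ and $\lambda\ge4\zeta_L$, then
$$\mathbb E_k\,\mathcal E(Q_k)\le\Gamma\,\mathcal E(Q_{k-1})+2\sqrt\phi\,\big(\epsilon_{bias}+\sqrt{\lambda B}\big).$$

(b) Under the random rule, if $\Lambda\ge24\phi H^2$, $f\in\mathcal N_\Lambda$ and $\lambda\ge\Lambda\zeta_{2\Lambda+2}$, then
$$\mathbb E_k\,\mathcal E(Q_k)\le\tfrac{1+\gamma}2\,\mathcal E(Q_{k-1})+3\epsilon_{bias}+4\sqrt{\phi\lambda B}.$$

*Proof Sketch:* Part (a) uses convexity. For (b), clipping $g_k$ to a band around a shift of $f$ costs two layers and $O(B)$ in path norm. The squared overshoot is therefore controlled by the gain from two more layers, and these gains telescope.

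**Lemma 3 (Depth hierarchy).** For all $L\ge1$, $r\ge2$ and $\epsilon>0$, there are $b>0$ and an $r$-ladder on a Boolean cube such that $\chi\in\mathcal N_L$, $p_\circ(\chi)\le b$, and
$$\mathcal C(h)\le\epsilon\,p_\circ(h)/b\qquad\text{for all }h\in\mathcal N_L.$$

*Proof Sketch:* The feature is a tree of gates $\sigma(u_1+\dots+u_J-1)$. If blocks of inputs fluctuate independently, a hidden unit is rarely close enough to its kink for two random blocks to interact. An induction on depth extends this from typical changes of a block to changes that raise $\chi$.

The network $\sigma(\chi-1)\in\mathcal N_{L+1}$ has $p_\circ\le b$ and curvature $1$. Any $h\in\mathcal N_L$ uniformly within $1/8$ of it has curvature at least $1/2$, and so has $p_\circ(h)\ge b/(2\epsilon)$. Hence one more layer can save an arbitrarily large factor, at every depth.

**Lemma 4.** For each $r\ge2$ there is $C_r$ with the following property. For every $w\ge3$, some $r$-ladder on $\{0,1\}^{rw}$ has $\chi\in\mathcal N_1$, $p(\chi)\le C_rw^22^{w/2}$, and $\mathcal C(h)\le C_r2^{-w}p(h)$ for all $h\in\mathcal N_1$.

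*Proof Sketch:* We count Rudin–Shapiro signs, which have small correlation with every plane wave.

**Lemma 5.** Suppose $\Gamma>1$. There are an integer $r$ and constants $\epsilon_0,\epsilon_1,C_1>0$, depending only on $(\gamma,\phi)$, with the following property.

Every $r$-ladder in dimension $d$ yields a finite MDP with $\mathcal X\subset[0,1]^d\times\{0,1\}^2$ and a distribution $\nu$ satisfying Assumption 2. Rewards are deterministic, and $Q^*$ is affine with path norm at most $H+1$. Rescaling the points of the ladder changes no probability or reward.

For each $q$ with $|q|\le U$ there is a function $\bar g_q=a_0+a_1\chi+a_2x_{d+1}+a_3x_{d+2}$, with $\sum_i|a_i|\le C_1$, such that:

(a) $|\langle h,Tq-\bar g_q\rangle_\nu|\le C_1\,\mathcal C(h(\cdot,0,0))$ for every $h$;

(b) if $K\geq1$, $Q_0=0$, $Q_k=[g_k]$ and $\|g_k-\bar g_{Q_{k-1}}\|_\nu\le\epsilon_1$ for all $k\le K$, then $\mathbb E_\nu(Q^*-Q^{\pi_K})\ge\epsilon_0$.

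*Proof Sketch:* We place the four-point example on four rungs of the ladder, with the spacing that maximizes the overshoot. One extra state seeds the error and turns it into a wrong decision.

## 8 Main Result

**Theorem 1 (Fixed depth).** Fix $L\ge1$ and run Algorithm 1 with the fixed rule under Assumption 1.

(a) If $\Gamma<1$, Assumption 2 holds and $\lambda\ge4\zeta_L$, then for every reference network $f\in\mathcal N_L$,
$$\mathbb E\|Q^*-Q^{\pi_K}\|_\infty\le2H^2\Gamma^K+\frac{4H\sqrt\phi}{1-\Gamma}\big(\epsilon_{bias}+\sqrt{\lambda B}\big).$$

(b) If $\Gamma>1$, there are $d$, $n_0$ and $\lambda_0>0$, depending only on $(L,\gamma,\phi)$, with the following property. For every $\lambda\in(0,\lambda_0]$ there is a finite MDP in dimension $d$, satisfying Assumption 2, whose $Q^*$ is affine with path norm at most $H+1$. On this MDP, for all $n\ge n_0$ and $K\ge1$, with probability at least $1-K\exp(-n/n_0)$,
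$$\mathbb E_\nu(Q^*-Q^{\pi_K})\ge\epsilon_0 .$$
The constant $\epsilon_0>0$ depends only on $(\gamma,\phi)$.

**Theorem 2 (Random depth).** Let $\gamma\in(0,1)$ be arbitrary, and suppose Assumptions 1 and 2 hold. Run Algorithm 1 with the random rule, $\Lambda\ge24\phi H^2$ and $\lambda\ge\Lambda\zeta_{2\Lambda+2}$. Then for every reference network $f\in\mathcal N_\Lambda$,
$$\mathbb E\|Q^*-Q^{\pi_K}\|_\infty\le2H^2\Big[\big(\tfrac{1+\gamma}2\big)^K+6\epsilon_{bias}+8\sqrt{\phi\lambda B}\Big].$$

With the smallest allowed $\Lambda$ and $\lambda$, an error of $\epsilon+12H^2\epsilon_{bias}$ takes $K=O(H\log(H/\epsilon))$ batches of size $\tilde O(\phi^5H^{18}B^2/\epsilon^4)$. The dimension enters only through logarithms. We have not optimized the powers of $\phi$ and $H$. The rate $n^{-1/4}$ is already the minimax rate of high-dimensional linear regression under an $\ell_1$ bound (Raskutti, Wainwright and Yu, 2011).

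The proof also covers a deterministic rule: among $\Lambda+1,\dots,2\Lambda$, use the depth at which two more layers lower the optimal value of (2) the least. Always using the largest depth gives the best training objective, but can fail by Theorem 1(b).

The MDP in Theorem 1(b) is scaled to the given $\lambda$. For two layers, one Boolean instance defeats all accurate regression methods over a polynomially wide range of norms.

**Theorem 3 (Two layers, any regularizer).** Suppose $\Gamma>1$. For all sufficiently large $N$ there is an MDP with $\mathcal X\subset\{0,1\}^d$ and $d=O(\log N)$, satisfying Assumption 2, whose $Q^*$ is affine with path norm at most $H+1$, and for which the following holds. Let $Q_0=0$ and $Q_k=[g_k]$, where the $g_k\in\mathcal N_1$ are any networks with $p(g_k)\le N^{3/2}$ and
$$\|g_k-TQ_{k-1}\|_\nu^2\le\inf_{g\in\mathcal N_1,\ p(g)\le N}\|g-TQ_{k-1}\|_\nu^2+\epsilon_1^2/2 .$$
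Then $\mathbb E_\nu(Q^*-Q^{\pi_K})\ge\epsilon_0$ for every $K\ge1$.

The proofs are in Appendix D and have two parts.

**Upper Bounding the Policy Error:** We iterate Lemma 2 and apply Lemma 1(b). Convexity alone allows a regression to enlarge the error by the factor $(1+\sqrt{\phi/2})/2$. A random depth lowers this factor to $1+\sqrt{6\phi/\Lambda}$.

**Lower Bounding the Policy Error:** We scale the ladder of Lemma 3 so that the penalty for $\chi$ is negligible and the penalty for curvature is prohibitive. Every global minimizer is then close to the linear fit $\bar g_q$, and Lemma 5 applies.

## 9 Conclusion and Future Work

Exact optimization and unlimited width do not make FQI globally convergent. At every fixed depth, its stability threshold is that of a linear model with two features. Varying the depth over a bounded range restores convergence when only $Q^*$ is representable.

Several questions remain. We do not treat $\Gamma=1$. For $L\ge2$, our lower bound needs a very large dimension and a penalty chosen before the data are seen. It also concerns the path norm, which at those depths differs from the sum of squared weights. Finally, it would be useful to know how many depths the random rule needs, and whether gradient training can replace exact minimization.

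## Appendix A. Comparison of Result with Gaur et al. (2022)

Our lower bounds do not contradict guarantees proved under Bellman completeness. In our MDPs, $Q^*$ has small norm, but the targets $TQ_k$ are far from every network that the penalty allows. An approximation error defined over all bounded functions, as in Gaur et al., is then large.

Theorem 3 applies to their penalty $\beta\sum_i(\|u_i\|_2^2+\alpha_i^2)$ on networks $\sum_i\alpha_i\sigma(u_i^\top x)$, with a constant coordinate appended to $x$. Affine terms fit this form because $x_j=\sigma(x_j)$ on the cube. After optimal rescaling of each neuron, the penalty is $2\beta\sum_i|\alpha_i|\|u_i\|_2$. This lies between $2\beta p(g)/\sqrt{d+1}$ and $2\beta p(g)$.

Take $\beta=N^{-5/4}$. A minimizer of the penalized population loss has $p(g)\le\sqrt{d+1}\,U^2N^{5/4}$, by comparison with zero. Its loss exceeds that of any network of path norm at most $N$ by at most $2N^{-1/4}$. Both hypotheses of Theorem 3 therefore hold for large $N$. Thus, when $\Gamma>1$, every small $\beta$ fails with infinite data on some MDP of dimension $O(\log(1/\beta))$.

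## Appendix B. Convex Formulation at Any Depth

Let $\mathcal K_L\subset\mathbb R^n$ be the set of vectors $(g(x_i))_{i\le n}$ with $g\in\mathcal N_L$ and $p(g)\le1$. Then $\mathcal K_0$ is the symmetric convex hull of $d+1$ vectors in $[0,1]^n$. By (P2), $\mathcal K_L$ is the symmetric convex hull of $\mathcal K_0\cup\sigma(\mathcal K_{L-1})$. So each $\mathcal K_L$ is compact and convex. Problem (2) is least squares penalized by the gauge of $\mathcal K_L$, and its minimum is attained. We assume ties are broken measurably.

Write $\hat{\mathbb E}$ for the average over the batch. If $g$ minimizes (2) over $\mathcal N_L$ and $g'\in\mathcal N_L$, then for $0<\theta<1$,
$$\mathcal L_k(g)\le\mathcal L_k((1-\theta)g+\theta g')\le(1-\theta)\mathcal L_k(g)+\theta\mathcal L_k(g')-\theta(1-\theta)\hat{\mathbb E}(g-g')^2 .$$
Rearranging and letting $\theta\to0$ gives
$$\mathcal L_k(g)+\hat{\mathbb E}(g-g')^2\le\mathcal L_k(g').\tag{3}$$

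## Appendix C. Supplementary Lemmas and Definitions

Here $C$ denotes an absolute constant that may change between occurrences. Besides symmetrization and the inequalities of Hoeffding and McDiarmid, we use two published results.

*Contraction* (Ledoux and Talagrand, 1991, Eq. 4.20). Let $\varepsilon_i$ be independent random signs, $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$, and $\Phi$ be convex and increasing. For $v$ ranging over a bounded set,
$$\mathbb E\Phi\Big(\sup_v\sum_i\varepsilon_i\varphi_i(v_i)\Big)\le\mathbb E\Phi\Big(\sup_v\sum_i\varepsilon_iv_i\Big).$$

*Kolmogorov–Rogozin* (Rogozin, 1961). If each of $k$ independent variables gives mass at most $2/3$ to every closed interval of length $\ell$, then their sum gives mass at most $C/\sqrt k$ to every such interval.

**Lemma 6.** Condition on the first $k-1$ iterations. Fix $s\ge0$ and $c$ with $|Q^*+c|\le U$. Let $\xi_i=Y_i-TQ_{k-1}(x_i)$ and $F(g)=(|[g]-Q^*-c|-s)_+^2$. With probability at least $1-1/n$, every $g\in\mathcal N_L$ satisfies
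$$|\hat{\mathbb E}[g\xi]|\le\zeta_L\,p(g),\qquad \mathbb E_\nu F(g)\le\hat{\mathbb E}F(g)+\zeta_L\,(p(g)+U).$$

*Proof.* We follow Golowich, Rakhlin and Shamir (2018). For $\theta>0$ put $W_L=\mathbb E\exp(\theta\sup_{v\in\mathcal K_L}\langle\varepsilon,v\rangle)$. Then $W_0\le2(d+1)\exp(\theta^2n/2)$, and contraction gives $W_L\le W_0+2W_{L-1}\le3W_{L-1}$. By Jensen's inequality and the best choice of $\theta$, the Rademacher complexity of the unit ball is at most
$$\mathfrak R=\sqrt{2\log(2(d+1)3^L)/n}.$$

On the unit ball, $g\xi$ has mean zero and $|g\xi|\le2U$. Symmetrization, contraction and McDiarmid's inequality bound $\sup\hat{\mathbb E}[g\xi]$ by $4U\mathfrak R+4U\sqrt{\log(2n)/(2n)}$, except with probability $1/(2n)$. Symmetry and homogeneity give the first claim.

The value $F(g)$ lies in $[0,4U^2]$ and is $4U$-Lipschitz in $g(x)$. On the ball of radius $2^jU$, the same tools bound $\sup(\mathbb E_\nu F-\hat{\mathbb E}F)$ by
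$$8\cdot2^jU^2\,\mathfrak R+4U^2\sqrt{\log(2^{j+2}n)/(2n)},$$
except with probability $2^{-j-2}/n$. Take a union bound over $j\ge0$. The smallest ball containing $g$ has $2^jU\le2(p(g)+U)$, which gives the second claim. ∎

For $A,A'\ge0$ define
$$\Psi(u,A,A')=\min\{2A,\ 2A',\ (4A+4A'-|u|)_+\}.$$
This function is $4$-Lipschitz in each argument. If $|a|\le2A$ and $|a'|\le2A'$, then
$$|\sigma(u+a+a')-\sigma(u+a)-\sigma(u+a')+\sigma(u)|\le\Psi(u,A,A').\tag{4}$$
Indeed, the left side is at most $\min(|a|,|a'|)$, and it vanishes when $|u|\ge2A+2A'$.

Now let $h$ be a function on $\{0,1,2\}^J$. Let $A_i(\omega)$ be the oscillation of $h$ when coordinate $i$ of $\omega$ varies. Writing $h(s,t)$ for its value when coordinates $i,j$ of $\omega$ are set to $s,t$, put
$$M_{ij}(\omega)=\max_{s,s',t,t'}|h(s,t)-h(s',t)-h(s,t')+h(s',t')|.$$
For uniform $\omega$ and uniform distinct $i,j$, define
$$\alpha(h)=\mathbb EA_i,\qquad\beta(h)=\mathbb EM_{ij},\qquad\psi(h)=\mathbb E\,\Psi(h(\omega),A_i,A_j).$$

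**Lemma 7.** For $2\le m\le J$, we have $\psi(h)\le C\big(\alpha(h)/\sqrt m+m^2\beta(h)\big)$.

*Proof.* Choose distinct coordinates $i_1,\dots,i_m$ and a point $\omega^0$ uniformly. Obtain $\omega^l$ from $\omega^{l-1}$ by resampling coordinate $i_l$. Given the coordinates, each $\omega^l$ is uniform. Let $X_l$ be the change in $h$ when only the $l$th resampling is applied to $\omega^0$. Put $\tilde h=h(\omega^0)+\sum_lX_l$ and $a_l=A_{i_l}(\omega^0)$.

Changing the background one coordinate at a time gives
$$|h(\omega^m)-\tilde h|\le\sum_{k<l}M_{i_ki_l}(\omega^{k-1}),\qquad|A_{i_l}(\omega^m)-a_l|\le\sum_{k\ne l}M_{i_ki_l}(\omega^{k-1}).$$
Each summand has mean $\beta(h)$. Since $\Psi$ is Lipschitz,
$$\psi(h)\le\frac1{m(m-1)}\,\mathbb E\sum_{k\ne l}\Psi(\tilde h,a_k,a_l)+Cm^2\beta(h).$$

Condition on the coordinates and on $\omega^0$. The $X_l$ are then independent, and $X_l$ is uniform on a list of three values with range $a_l$. Relabel so that $a_1\ge\dots\ge a_m$. If $a_k>0$, each of $X_1,\dots,X_k$ gives mass at most $2/3$ to every interval of length $a_k/2$. Hence $\Pr(|\tilde h|\le8a_k)\le C/\sqrt k$.

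For $k<l$ we have $\Psi(\tilde h,a_k,a_l)\le2a_l\mathbf 1\{|\tilde h|\le8a_k\}$. The double sum thus has conditional mean at most $C\sqrt m\sum_la_l$. Finally, $\mathbb E\sum_la_l=m\,\alpha(h)$. ∎

**Lemma 8.** For each $L\geq0$ there is a function $\kappa_L(J)$, tending to $0$ as $J\to\infty$, with the following property. Let $h\in\mathcal N_L$ have $J$ blocks of inputs, and restrict each block to a list of three points of its unit cube. Viewed as a function on $\{0,1,2\}^J$,
$$\max\{\beta(h),\psi(h)\}\le\kappa_L(J)\,p_\circ(h)/J.$$

*Proof.* By (P3), $\alpha(h)\le p_\circ(h)/J$. Suppose $\beta(h)\le\kappa(J)p_\circ(h)/J$ on $\mathcal N_L$, with $\kappa(J)\to0$. Lemma 7 then gives the same bound for $\psi$, with $\kappa(J)$ replaced by
$$C\min_{2\le m\le J}\big(m^{-1/2}+m^2\kappa(J)\big),$$
which also tends to $0$. So it suffices to bound $\beta$, which we do by induction.

Affine functions have $\beta=0$. For any $h$, apply (4) to each rectangle in the definition of $M_{ij}$, and sum over the nine possible base corners. This gives $\beta(\sigma(h))\le\beta(h)+9\psi(h)$. Since $\beta$ is a seminorm, (P2) carries the bounds on $\mathcal N_L$ to a bound for $\beta$ on $\mathcal N_{L+1}$. ∎

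## Appendix D. Proof of the Theorems

### D.1 Theorems 1(a) and 2

If $\epsilon_{bias}>U$, the bounds exceed $H$ and hold trivially. Otherwise, take expectations in Lemma 2, iterate from $\mathcal E(Q_0)\le H$, and apply Lemma 1(b). ∎

### D.2 Theorem 1(b)

Take $r,\epsilon_0,\epsilon_1,C_1$ from Lemma 5. Let $\epsilon>0$ be small, depending only on $(\gamma,\phi)$, with $2C_1\sqrt\epsilon\le1$. Take the ladder of Lemma 3 for $(L,r,\epsilon)$, and put $b_0=p(\chi)-p_\circ(\chi)$.

Multiply all its points by $\delta=\lambda b/\sqrt\epsilon$, which is at most $1$ for small $\lambda$. The new feature $\chi(\cdot/\delta)$ has path norm at most $b/\delta+b_0$. On the new ladder,
$$\mathcal C(h)\le\epsilon\delta\,p(h)/b=\sqrt\epsilon\,\lambda\,p(h)\qquad(h\in\mathcal N_L).$$
Build the MDP of Lemma 5 on this ladder. For $\lambda\le\lambda_0$, with $\lambda_0$ small enough,
$$\lambda\,p(\bar g_q)\le C_1\big(\sqrt\epsilon+\lambda(b_0+1)\big)\le2C_1\sqrt\epsilon.$$

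There are finitely many possible transitions, and their probabilities do not depend on $\lambda$. By Hoeffding's inequality there is $n_0$ such that, for $n\ge n_0$, the following holds with probability at least $1-K\exp(-n/n_0)$. In each batch, the frequency of each transition is within a factor $1\pm\epsilon$ of its probability.

Work on this event. Fix $k$, and put $q=Q_{k-1}$, $\bar g=\bar g_q$ and $h=g_k-\bar g$. We have $|Y-\bar g|\le C_2:=U+C_1r$. Optimality of $g_k$ gives
$$\lambda(p(\bar g)-p(g_k))\ge\hat{\mathbb E}h^2-2\hat{\mathbb E}[h(Y-\bar g)]\ge(1-\epsilon)\|h\|_\nu^2-2\langle h,Tq-\bar g\rangle_\nu-2\epsilon C_2\|h\|_\nu .$$
By Lemma 5(a),
$$2\langle h,Tq-\bar g\rangle_\nu\le2C_1\sqrt\epsilon\,\lambda\,p(h)\le\lambda(p(g_k)+p(\bar g)).$$
Therefore
$$(1-\epsilon)\|h\|_\nu^2-2\epsilon C_2\|h\|_\nu\le2\lambda\,p(\bar g)\le4C_1\sqrt\epsilon.$$
For small enough $\epsilon$ this forces $\|h\|_\nu\le\epsilon_1$. Lemma 5(b) completes the proof. ∎

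### D.3 Theorem 3

Apply Lemma 5 to the ladder of Lemma 4, with $w$ the largest integer such that $C_1(1+C_rw^22^{w/2})\le N$. Then $p(\bar g_q)\le N$, the dimension is $rw+2=O(\log N)$, and $2^{-w}=O(N^{-2}\log^4N)$. With $q,\bar g,h$ as above,
$$\begin{aligned}\|h\|_\nu^2&=\|g_k-Tq\|_\nu^2-\|\bar g-Tq\|_\nu^2+2\langle h,Tq-\bar g\rangle_\nu\\&\le\epsilon_1^2/2+2C_1C_r2^{-w}(N^{3/2}+N).\end{aligned}$$
This is at most $\epsilon_1^2$ for large $N$, and Lemma 5(b) applies. ∎

## Appendix E. Proof of Supporting Lemmas

### E.1 Proof of Lemma 1

Let $\rho_x^\pi$ be the next-step law in Assumption 2, and let $\pi^*$ be greedy for $Q^*$. Part (a) follows from
$$\gamma\int(q-Q^*)\,d\rho_x^{\pi^*}\le Tq(x)-Q^*(x)\le\gamma\int(q-Q^*)\,d\rho_x^\pi.$$

For (b), write
$$(Q^*-Q^\pi)(x)=\gamma\int Q^*\,d(\rho_x^{\pi^*}-\rho_x^\pi)+\gamma\int(Q^*-Q^\pi)\,d\rho_x^\pi.$$
Since $\pi$ is greedy for $q$, we have $\int q\,d(\rho_x^\pi-\rho_x^{\pi^*})\ge0$. So the first integral is at most $2\mathcal E(q)$. Take suprema and rearrange.

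For (c), the density $v=d(\rho-\rho')/d\nu$ has mean zero, $|v|\le\phi$ and $\mathbb E_\nu|v|\le2$. Hence $\|v\|_\nu\le\sqrt{2\phi}$, and
$$\mathbb E_\nu[(q-Q^*-c)v]\le2s+\sqrt{2\phi}\,z_{c,s}(q).\qquad∎$$

### E.2 Proof of Lemma 2

Let $y=TQ_{k-1}$. Let $c$ and $t_0$ be the midpoint and half-length of the smallest closed interval containing the values of $y-Q^*$. Since $|y-Q^*|\le\gamma(U+H)$ and $2H+\gamma U=U$, each of $|c|$, $t_0$ and $|Q^*+c|$ is at most $U$.

Put $\bar f=f+c$ and $t=t_0+\epsilon_{bias}$. By Lemma 1(a),
$$|y-\bar f|\le t\le\gamma\,\mathcal E(Q_{k-1})+\epsilon_{bias}.$$
Also $p(\bar f)\le B$ and $t\le2B$. Truncation moves values toward $Q^*+c$, so every $g$ satisfies
$$|[g]-Q^*-c|\le|g-\bar f|+\epsilon_{bias}.\tag{5}$$

In part (a), use Lemma 6 with depth $L$ and $s=t/2+\epsilon_{bias}$. In part (b), use it with depth $2\Lambda+2$ and $s=t+\epsilon_{bias}$. Call the corresponding constant $\zeta$; in both cases $\zeta\le\lambda/4$. Since $\mathcal E(Q_k)\le2U$, the failure event adds at most $2U/n\le\sqrt{\lambda B}$ to the expectation.

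On the good event, expanding the squares shows that every $g$ of the relevant depth satisfies
$$\mathcal L_k(g)-\mathcal L_k(\bar f)\ge\hat{\mathbb E}(g-y)^2-\hat{\mathbb E}(\bar f-y)^2+\tfrac\lambda2p(g)-\tfrac32\lambda B.\tag{6}$$

**(a)** Put $h=g_k-\bar f$. Combining (3) and (6) gives
$$\hat{\mathbb E}[h^2-h(y-\bar f)]\le\tfrac34\lambda B-\tfrac\lambda4p(g_k).$$
Pointwise, $h^2-h(y-\bar f)\ge(|h|-t/2)^2-t^2/4$. By (5) and Lemma 6,
$$z_{c,s}(Q_k)^2\le\hat{\mathbb E}(|h|-t/2)^2+\tfrac\lambda4(p(g_k)+B)\le t^2/4+\lambda B.$$
Lemma 1(c) now gives
$$\mathcal E(Q_k)\le\tfrac12(1+\sqrt{\phi/2})\,t+\epsilon_{bias}+\sqrt{\phi\lambda B/2}.$$
Substitute the bound on $t$ and add the failure term.

**(b)** Let $\mathrm{opt}_L$ be the minimum of $\mathcal L_k$ over $\mathcal N_L$. For $\Lambda<L\le2\Lambda+2$, inequality (6) gives
$$0\le\mathcal L_k(\bar f)-\mathrm{opt}_L\le t^2+\tfrac32\lambda B.\tag{7}$$
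It also gives $p(g_k)\le2t^2/\lambda+3B$.

Write $L=L_k$, and clip $g_k$ to the band $[\bar f-t,\bar f+t]$:
$$g'=\bar f-t+\sigma\big(2t-\sigma(t+\bar f-g_k)\big).$$
The network $g_k$ appears only once in this formula. Thus $g'\in\mathcal N_{L+2}$ and
$$p(g')\le p(g_k)+2B+4t\le p(g_k)+10B.$$

Put $v=g_k-g'$, so that $|v|=(|g_k-\bar f|-t)_+$. Since $y$ lies in the band, $v(g'-y)\ge0$. Therefore
$$(g_k-Y)^2-(g'-Y)^2\ge v^2-2v\xi.$$
Average over the batch, and use $\mathcal L_k(g')\ge\mathrm{opt}_{L+2}$ and $p(v)\le2p(g_k)+10B$:
$$\hat{\mathbb E}v^2\le\mathrm{opt}_L-\mathrm{opt}_{L+2}+10\lambda B+2\zeta\,(2p(g_k)+10B).$$
By (5), Lemma 6, the bound on $p(g_k)$, and $\zeta\le\lambda/\Lambda$,
$$z_{c,s}(Q_k)^2\le\mathrm{opt}_L-\mathrm{opt}_{L+2}+\frac{10t^2}\Lambda+\Big(10+\frac{36}\Lambda\Big)\lambda B.$$

The batch, and hence the good event, is independent of $L$. By telescoping and (7),
$$\frac1\Lambda\sum_{L=\Lambda+1}^{2\Lambda}(\mathrm{opt}_L-\mathrm{opt}_{L+2})\le\frac{2t^2+3\lambda B}\Lambda.$$
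The smallest summand obeys the same bound, which justifies the deterministic rule in Section 8.

Since $\Lambda\ge24$, the mean of $z_{c,s}(Q_k)^2$ over $L$ is at most $12t^2/\Lambda+12\lambda B$. By Lemma 1(c) and Jensen's inequality, the mean of $\mathcal E(Q_k)$ is at most
$$\big(1+\sqrt{6\phi/\Lambda}\big)\,t+\epsilon_{bias}+\sqrt{6\phi\lambda B}.$$
Finally, $\sqrt{6\phi/\Lambda}\le(1-\gamma)/2$. Substitute the bound on $t$ and add the failure term. ∎

### E.3 Proof of Lemma 3

We first prove the following statement by induction on $L\ge0$.

**(S$_L$)** For each $\epsilon>0$ there are $b>0$, a network $\chi\in\mathcal N_L$ with $p_\circ(\chi)\le b$, and a random quadruple $(z_0,z_1,z_2,z_3)$ of Boolean points on which $\chi$ takes the values $0,1,1,2$, such that all $h\in\mathcal N_L$ satisfy
$$\mathbb E|\Box h|\le\epsilon\,p_\circ(h)/b,\qquad\text{where }\Box h=h(z_3)-h(z_1)-h(z_2)+h(z_0).$$

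For $L=0$, take $\chi=x_1+x_2$ and the corners of the unit square. Then $\Box h=0$ for affine $h$.

*Construction.* Let $L\ge1$, and take $\chi'$, $b'$ and the quadruple from (S$_{L-1}$) with accuracy $\epsilon'=\epsilon/96$. On $J$ blocks of inputs define
$$\chi(x^1,\dots,x^J)=\sum_{j=1}^J\sigma(\chi'(x^j)-1),\qquad b=Jb'.$$
Draw an independent quadruple for each block. A vector $\omega\in\{0,1,2,3\}^J$ then selects a point, and $\chi$ counts the entries of $\omega$ equal to $3$. Let $\omega^S$ denote $\omega$ with the entries in $S$ set to $3$.

We claim that, for $\omega$ uniform on $\{0,1,2\}^J$, uniform distinct $i,j$, and every $g\in\mathcal N_L$,
$$\mathbb E\big|g(\omega^{\{i,j\}})-g(\omega^{\{i\}})-g(\omega^{\{j\}})+g(\omega)\big|\le\Big(\frac{24\epsilon'}{b'}+5\kappa_{L-1}(J)\Big)\frac{p_\circ(g)}J.\tag{8}$$

*Proof of (8).* Affine functions contribute zero. By (P2) and homogeneity, it suffices to take $g=\sigma(h)$ with $h\in\mathcal N_{L-1}$ and $p_\circ(h)=1$.

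Let $h(s,t)$, for $0\le s,t\le3$, be the table obtained by varying entries $i$ and $j$ of $\omega$. Put
$$R=\sum_{t=0}^3|\Box h(\cdot,t)|+\sum_{s=0}^3|\Box h(s,\cdot)|.$$
For each term, freeze all blocks but one and apply (S$_{L-1}$) and (P3). Since $\mathbb Ep_i=1/J$, this gives $\mathbb ER\le8\epsilon'/(b'J)$.

Let $\tilde h$ agree with $h$ for $s,t\le2$, and extend it in each variable by the rule $\tilde h(3)=\tilde h(1)+\tilde h(2)-\tilde h(0)$. Then $|h-\tilde h|\le R$ throughout the table. Put
$$u=h(\omega_i,\omega_j),\qquad a=\tilde h(3,\omega_j)-u,\qquad a'=\tilde h(\omega_i,3)-u.$$
Each of $a,a'$ is a sum of two differences within the original $3\times3$ table. Likewise, $\tilde h(3,3)-u-a-a'$ is a sum of four mixed differences within it. Hence
$$|a|\le2A_i,\qquad|a'|\le2A_j,\qquad|\tilde h(3,3)-u-a-a'|\le4M_{ij}.$$
By (4), the absolute value in (8) is at most $\Psi(u,A_i,A_j)+4M_{ij}+3R$. Apply Lemma 8 conditionally on the quadruples. This proves (8).

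*Conclusion.* Let $\mu_k$ be the law of the point selected by $\omega^S$, where $S$ is a uniform set of size $k$. Then $\chi=k$ on its support. The quantity $\mu_kg-2\mu_{k+1}g+\mu_{k+2}g$ is the mean of a mixed difference as in (8), taken at $\omega^S$ with $i,j\notin S$.

Freeze the blocks in $S$ and apply (8) to the other $J-k$ blocks. For $k\le r-2$ and $J\ge2r$, the mean absolute mixed difference is at most
$$2\big(24\epsilon'+5b'\kappa_{L-1}(J-k)\big)\,p_\circ(g)/b.$$
For large $J$ this is at most $\epsilon\,p_\circ(g)/b$. The case $k=0$ proves (S$_L$), with the quadruple selected by $(\omega,\omega^{\{i\}},\omega^{\{j\}},\omega^{\{i,j\}})$. The cases $k\le r-2$ prove the lemma. ∎

### E.4 Proof of Lemma 4

Let $S(x)=(-1)^{x_1x_2+\dots+x_{w-1}x_w}$ on $\{0,1\}^w$. We recall the Rudin–Shapiro argument (Rudin, 1959). Fix real frequencies $\theta_1,\theta_2,\dots$, and let $F_w,F_w'$ be the sums of $S(x)e^{\mathrm i\theta\cdot x}$ over $x_w=0$ and $x_w=1$. Then
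$$F_{w+1}=F_w+F_w',\qquad F_{w+1}'=e^{\mathrm i\theta_{w+1}}(F_w-F_w').$$
Hence $|F_w|^2+|F_w'|^2=2^w$, and $|\mathbb E\,S(x)e^{\mathrm i\theta\cdot x}|\le2^{(1-w)/2}$ for uniform $x$.

In particular, $m=\mathbb ES$ satisfies $|m|\le2^{(1-w)/2}\le1/2$. Let $\varrho_0,\varrho_1$ be uniform on $\{S=1\}$ and $\{S=-1\}$. Their difference has density $2(S-m)/(1-m^2)$. Its Fourier transform is therefore $O(2^{-w/2})$ at every frequency.

On $r$ blocks, let $\chi=\sum_j(1-S(x^j))/2$. Let $\mu_k$ draw a random set of $k$ blocks from $\varrho_1$ and the others from $\varrho_0$. Each second difference of the $\mu_k$ is an average of product measures with two factors $\varrho_0-\varrho_1$. Its Fourier transform is thus $O(2^{-w})$.

On $[-1,1]$, both $\sigma$ and the identity agree with continuous, piecewise linear, periodic functions. These have absolutely summable Fourier coefficients. So $\mathcal C(\ell)$ and $\mathcal C(\sigma(\ell))$ are $O(2^{-w})$ for affine $\ell$ with $p(\ell)\le1$. By (P2), $\mathcal C(h)=O(2^{-w}p(h))$ on $\mathcal N_1$.

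The Walsh coefficients of $S$ have absolute sum at most $2^{w/2}$, by Parseval and Cauchy–Schwarz. Each parity is a piecewise linear function of a sum of at most $w$ inputs, with at most $w$ kinks and slopes $\pm2$. It therefore has path norm $O(w^2)$, which gives the bound on $p(\chi)$. ∎

### E.5 Proof of Lemma 5

*Parameters.* Since $\Gamma>1$, we have $\phi>2$. For integers $0<i_1<i_2$ and small $\tau>0$, put
$$m=\frac12-\frac1\phi-\tau,\qquad\ell=\frac{i_2}{i_1},\qquad G=\frac{\ell\,(m+\ell/\phi)}{m+\ell^2/\phi},\qquad\eta=\frac{\gamma\tau}4.$$
At $\tau=0$ and $\ell=1+\sqrt{\phi/2}$, we get $G=\ell/2=\Gamma/\gamma$. By continuity we can fix $i_1,i_2,\tau$ so that
$$m>0,\qquad\gamma(1-\tau)G>1,\qquad G\eta\le1.$$
Set $r=2i_2$, $v=\chi-i_2$ and $\bar\mu_j=\mu_{i_2+j}$. Then $v=j$ on the support of $\bar\mu_j$.

*The MDP.* Each point $x$ in the support of $\bar\mu_{\pm i_1}$ or $\bar\mu_{\pm i_2}$ is a state with one action, encoded as $(x,0,0)$. Call it positive or negative according to the sign of $v$. One more state $s_0$ has two actions, $-$ and $+$. They are encoded as $(x_0,1,0)$ and $(x_0,0,1)$, for some $x_0$ in the support of $\mu_0$.

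The distribution $\nu$ gives weight $1/\phi$ to each of $\bar\mu_{\pm i_2}$, weight $m$ to each of $\bar\mu_{\pm i_1}$, and weight $\tau$ to each action at $s_0$. Let
$$P_-=\bar\mu_{-i_2},\qquad P_+=(1-\tau)\bar\mu_{i_2}+\tau\delta_{s_0}.$$

| Pair | Reward | Next state | $Q^*$ |
|---|---|---|---|
| negative state | $1/2$ | $P_-$ | $H/2$ |
| positive state | $1/2+\eta$ | $P_+$ | $H/2$ |
| $(s_0,-)$ | $1/4$ | $P_-$ | $H/2-1/4$ |
| $(s_0,+)$ | $1/4+\eta/2$ | $P_+$ | $H/2-1/4-\eta/2$ |

Assumption 2 holds. The last column solves the Bellman equation, because its discounted next value is $\gamma H/2$ under $P_-$ and $\gamma H/2-\eta$ under $P_+$. It is affine in the last two coordinates, with path norm at most $H+1$.

*The linear fit.* For $|q|\le U$, the function $Tq$ takes constant values $y_-$ and $y_+$ on the negative and positive states. At $s_0$ it takes the values $y_--1/4$ and $y_+-1/4-\eta/2$. All four values lie in $[-U+1,U-1]$. Put
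$$D(q)=y_+-y_-=\eta+\gamma\int\max_aq(\cdot,a)\,d(P_+-P_-).$$
On the states with one action, define
$$\bar g_q=\frac{y_++y_-}2+\frac{G\,D(q)}2\cdot\frac v{i_2}.$$
Choose $a_2,a_3$ so that $\bar g_q=Tq$ at $s_0$. All coefficients are bounded in terms of $(\gamma,\phi)$.

**(a)** The residual $Tq-\bar g_q$ vanishes at $s_0$ and equals $\frac12D(q)(\operatorname{sign}v-Gv/i_2)$ elsewhere. It is orthogonal to $1$ by symmetry, and to $v$ by the definition of $G$. Hence
$$\langle h,Tq-\bar g_q\rangle_\nu=D(q)\sum_{j=0}^r\theta_j\,\mu_jh(\cdot,0,0),$$
where $\theta$ depends only on $(\gamma,\phi)$ and $\sum_j\theta_j=\sum_jj\theta_j=0$. Such a vector is a linear combination of second differences. Since $|D(q)|\le2U$, part (a) follows.

**(b)** We show by induction that $D(Q_k)\ge\eta$. Initially $D(0)=\eta$.

Suppose $D(q)\ge\eta$, and let $u_\pm$ be the value of $[\bar g_q]$ where $v=\pm i_2$. Since $G\eta\le1$ and $|y_\pm|\le U-1$,
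$$u_+\ge y_++(G-1)\eta/2,\qquad u_-\le y_--(G-1)\eta/2.$$
Thus $u_+-u_-\ge G\eta$. Also $\max_a[\bar g_q](s_0,a)\ge y_--1/4\ge u_--1/4$. Therefore
$$D([\bar g_q])\ge\eta+\gamma(1-\tau)(u_+-u_-)-\gamma\tau/4\ge\gamma(1-\tau)G\,\eta.$$
Moreover, $[\bar g_q](s_0,+)-[\bar g_q](s_0,-)=D(q)-\eta/2\ge\eta/2$.

Now replace $\bar g_q$ by a function $g$ within $\epsilon_1$ of it in $L^2(\nu)$. This changes $D$ by at most $2\sqrt\phi\,\epsilon_1$, and each value at $s_0$ by at most $\epsilon_1/\sqrt\tau$. Choose $\epsilon_1$ so that
$$2\sqrt\phi\,\epsilon_1\le(\gamma(1-\tau)G-1)\,\eta,\qquad\epsilon_1\le\sqrt\tau\,\eta/8.$$
Then $D([g])\ge\eta$, and the greedy policy of $[g]$ takes action $+$ at $s_0$. This completes the induction.

Action $+$ loses at least $\eta/2$ at $s_0$. Hence $Q^*-Q^{\pi_K}\ge\gamma\tau\eta/2$ on the pairs that lead to $P_+$. These pairs have $\nu$-mass $1/2$, so (b) holds with $\epsilon_0=\eta^2$. ∎
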